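# Sharp Thresholds for the Descent Condition in Graduated Optimisation with Score-Based Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graduated optimisation with a score-based prior follows the gradient of a smoothed objective. Fernsel, Kereta and Denker safeguard it with a descent condition for the original objective, which obstructs their 2D example but is never violated in their tomographic one. In this work, we determine when the condition holds automatically along a whole trajectory. For a prior with $N$ atoms in $\mathbb R^n$ and a flow run at the speed of diffusion sampling, we find the exact worst-case boundary between $\frac1n\log N$ and a mismatch accumulated by the flow. Without mismatch the threshold is $N=2^{n/2}$, whatever the positions and weights of the atoms. We further treat all slower schedules and arbitrary priors of small Gaussian width. Examples show that, beyond the boundary, three atoms and one measurement can violate the condition in any large dimension.

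## 1. Introduction

A linear inverse problem asks for an image $x\in\mathbb R^n$ given noisy measurements $y\approx Ax$. A score-based generative model (SGM) supplies smoothed versions $p_t$ of a prior $\pi$, and with them a family of variational problems
$$F(x,t)=\tfrac12\|Ax-y\|^2-\alpha_t\log p_t(x).\tag{1}$$
The target $f=F(\cdot,t_{\min})$ is usually non-convex. Graduated optimisation therefore takes gradient steps on $F(\cdot,t)$ while lowering $t$.

Such steps need not decrease $f$. Fernsel, Kereta and Denker [1] base their convergence analysis on enforcing the *descent condition*
$$\langle\nabla f(x),\nabla F(x,t)\rangle>0.\tag{2}$$
They observe that (2) appears to keep the method from the global minimum for a planar mixture of five Gaussians. In a computed tomography run, however, it holds at every iteration.

In this work, we ask whether high dimension alone can guarantee (2), and how complex the prior may be before the guarantee is lost. We answer this without assuming any convexity, separation or regularity of the prior.

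## 2. Background

### 2.1 Graduated Optimisation

Graduated non-convexity goes back to Blake and Zisserman [2] and was linked to SGMs by Kobler and Pock [3]. Recent work proves asymptotic stationarity of annealed schemes without imposing (2) [4, 5]. These results do not say whether $f$ decreases during the annealing phase, which is when the safeguard can change the outcome.

### 2.2 Score-based Generative Models

We let $\pi$ have compact support $\Sigma$ and use the exact scores of $p_t=\pi*\mathcal N(0,tI)$ [6]. We take $\alpha_t$ proportional to $t$. In this setting the Lipschitz hypothesis of [1] admits no other weight, because $x+t\nabla\log p_t(x)$ is bounded. After rescaling $A$ and $y$, we have $\alpha_t=t$.

For $A=0$, several works study descent along the probability flow ODE. Chen et al. [7] show that a step increases the smoothed density at the current noise level. Permenter and Yuan [8] read sampling as gradient descent on the squared distance to $\Sigma$, assuming that the denoiser is an approximate projection. Closest to our question, Wan et al. [9] show that an "acute angle condition" makes a set attracting. They verify it for the convex hull of $\Sigma$ and locally, for example near well-separated clusters. For $\Sigma$ itself, their condition is the limit $t_{\min}\to0$ of (2). We obtain it along the entire trajectory, together with the exact exponential size of $\Sigma$ at which it can first fail.

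## 3. Methods

### 3.1 Graduated Non-convexity Flow

Write $\|z\|_K^2=\langle z,Kz\rangle$ and $H=I+A^*A$. Completing the square in (1) gives, up to a function of $t$ alone,
$$F(x,t)=-t\log\int e^{-f_a(x)/t}\,\pi(da),\qquad f_a(x)=\tfrac12\|x-c_a\|_K^2+r_a.\tag{3}$$
Here $K=H$ and $c_a=H^{-1}(a+A^*y)$, and
$$r_a=\tfrac12\|Aa-y\|^2_{(I+AA^*)^{-1}}-\min_{b\in\Sigma}\tfrac12\|Ab-y\|^2_{(I+AA^*)^{-1}}\ \ge0$$
is the excess data misfit of $a$. From now on $F$ denotes (3), and $\mu_{x,t}$ is the probability measure proportional to $e^{-f_a(x)/t}\pi(da)$.

One may also use the preconditioned direction $-H^{-1}\nabla F$ of half-quadratic splitting. In the variable $H^{1/2}x$, this is again the negative gradient of (3), now with $K=I$ and $c_a=H^{-1/2}(a+A^*y)$. We treat both variants together and fix $L$ with $I\preceq K\preceq LI$.

With $T=t_{\max}$, the small-step limit of the graduated iteration is
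$$\dot x=-\nabla F(x,t(\tau)),\quad 0\le\tau\le\bar\tau,\qquad x(0)=\bar x+\sqrt T\,K^{-1/2}Z,\tag{4}$$
where $Z\sim\mathcal N(0,I)$ and $\bar x$ is deterministic. The schedule is continuous and piecewise $C^1$, runs from $T$ to $t_{\min}>0$, and has rate $\omega=-\dot t/t\in[0,2]$.

We call the flow *critical* if $K=I$, $L=1$ and $\omega\equiv2$. Preconditioning makes this flow available for every $A$. For $A=0$ it is the probability flow ODE.

**Definition 3.1 (Descent).** The flow *descends at time $\tau$* if, with $x=x(\tau)$ and $t=t(\tau)$,
$$\langle\nabla F(x,s),\nabla F(x,t)\rangle>0\quad\text{for all }0<s\le t.$$

The choice $s=t_{\min}$ gives (2).

**Definition 3.2 (Mismatch).** The *mismatch* of a trajectory is
$$\Lambda(\tau)=\frac{F(x(0),T)}{T}-\frac{\|Z\|^2}2+\int_0^\tau\frac{\omega}{t}\,\mathbb E_{\mu_{x,t}}[r_a]\,d\tau'.$$

The first two terms measure the error of the initial distribution. The integral stops growing once $\mu_{x,t}$ sits on images that fit the data best. It is an analogue of the work in non-equilibrium importance sampling [10].

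For the *Tikhonov start* $\bar x=\mathbb E_\pi c_a$, Jensen's inequality $F\le\mathbb E_\pi f_a$ gives the a priori bound
$$\Lambda(\tau)\le\frac{\Delta}{t(\tau)}+\frac{V}{2T},\qquad\Delta=\max_{a\in\Sigma}r_a,\quad V=\mathbb E_\pi\|a-\mathbb E_\pi a\|^2.\tag{5}$$

### 3.2 Finite Priors

Let $\Gamma(\tau)=\tau\operatorname{tr}K-\frac n2\log(T/t(\tau))$. This is non-negative and vanishes for the critical flow. All proofs are in the Appendix.

**Theorem 3.3.** *Let $\pi$ consist of $N\le2^n$ atoms with arbitrary positions and weights. Let $\theta\in(0,1]$ and $\delta>0$. With probability at least $1-\delta$, the flow descends at every time $\tau$ for which*
$$(2-\theta)\log N+\theta\Lambda(\tau)+\Gamma(\tau)<\frac12\log\det\!\Big(\theta\Big(I+\frac KL\Big)\Big)+\frac{1-\theta}2\|Z\|^2-\log\frac{54Ln^{3/2}(1+\bar\tau)}{\delta}.$$

Take $\theta=1$ and the critical flow with the Tikhonov start. By (5), for every $A$, $y$ and $t_*>0$,
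$$\mathbb P(\text{descent fails at some level }t\ge t_*)\le54\,n^{3/2}(1+\bar\tau)\,e^{\Delta/t_*+V/(2T)}\;N\,2^{-n/2}.\tag{6}$$

The factor $2^{-n/2}$ has a geometric meaning. Suppose that $x$ moves towards $b$ and away from a closer atom $a$. Then $x-b$ makes an angle of at most $45^\circ$ with $a-b$, and such a cap has measure about $2^{-n/2}$.

Optimising over $\theta$ gives the curve
$$\lambda^*(R)=\begin{cases}e^{-4R}+R-\frac12,&0\le R\le\frac14\log2,\\[2pt] \frac12\log2-R,&\frac14\log2\le R\le\frac12\log2.\end{cases}$$

**Corollary 3.4.** *Consider the critical flow. Let $0\le R\le\frac12\log 2$, $N\le e^{Rn}$ and $\varepsilon\in(0,1)$. With probability at least $1-55n^{3/2}(1+\bar\tau)e^{-\varepsilon^2n/4}$, the flow descends at every time with $\Lambda(\tau)\le(\lambda^*(R)-\varepsilon)n$.*

Section 4 shows that $\lambda^*$ cannot be raised.

**Remark 1.** The proof also covers $s=0$, where $\nabla F(x,0)$ means $\nabla f_a(x)$ for any $a$ minimising $f_a(x)$. For $A=0$ we have $\Delta=0$. Outside an event bounded by (6), the probability flow ODE therefore decreases its distance to $\Sigma$ strictly, from start to finish.

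**Remark 2.** Corollary 3.4 also holds for $J$ steps of the iteration $x_{i+1}=x_i-h\nabla F(x_i,t_i)$, $t_{i+1}=(1-h)^2t_i$, with $K=I$ and $0<h<1$. One replaces $\bar\tau$ by $J$ and the integral in $\Lambda$ by
$$\sum_{j<i}\Big(\frac1{t_{j+1}}-\frac1{t_j}\Big)\mathbb E_{\mu_{x_j,t_j}}[r_a]+\frac{Jh^2}{2(1-h)^2}\Big(1+\frac{\operatorname{diam}(\Sigma)^2}{t_{\min}}\Big)^2.$$
For bounded pixel values and fixed $T$ and $t_{\min}$, the last term is $o(n)$ when $J/n\to\infty$.

### 3.3 General Priors and Slow Schedules

Theorem 3.3 weakens as $\Gamma$ grows. For priors of low complexity this loss can be removed, and finiteness is not needed. Let $\Omega$ be the convex hull of $\bar x$ and the points $c_a$, and put
$$W=\mathbb E\sup_{c,c'\in\Omega}\langle Z,c-c'\rangle,\qquad\xi(\tau)=e^{-\tau K}(x(0)-\bar x).$$
Thus $W$ is a Gaussian width, and $\xi$ is what remains of the initial noise.

**Theorem 3.5.** *For every compactly supported prior there is a random variable $\mathcal E\ge0$ with $\mathbb E\,\mathcal E\le C(L,T,\bar\tau)\,W$ such that, for all $\tau$ and all $0<s\le t=t(\tau)$,*
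$$\langle\nabla F(x(\tau),s),\nabla F(x(\tau),t)\rangle\ \ge\ \|K\xi(\tau)\|^2-2Lt\,\Lambda(\tau)-\mathcal E.$$

Fix $L$, $T$ and $\bar\tau$, so that $\|K\xi\|^2$ is of order $n$. Suppose $W=o(n)$. This holds, for example, if $\operatorname{diam}\Omega=O(\sqrt n)$ and $\Sigma$ lies in a union of $e^{o(n)}$ subspaces of dimension $o(n)$. With probability tending to one, the flow then descends whenever $2Lt\Lambda\le(1-\varepsilon)\|K\xi\|^2$. For the critical flow this recovers $\lambda^*(0)=\frac12$.

## 4. Examples

The extremal priors contain atoms that are too light to affect the flow but dominate $f$. They are built from random spherical codes [11]. One step uses the freezing of the random energy model [12], which was applied to diffusion models in [13].

**Theorem 4.1.** *Consider the critical flow and let $\varepsilon\in(0,\frac12)$. In each setting below there are a level $t_{\min}\in(0,1)$, independent of $n$, and a sequence of problems for which (2) fails at $t=1$ with probability tending to one as $n\to\infty$.*

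*(a) $A=0$ and $N\le2^{(1/2+\varepsilon)n}$, with the Tikhonov start, $V=o(1)$ and any $T\ge2$.*

*(b) For any $R\in[0,\frac12\log2]$: $A=0$, $\bar x=0$, $T=1$ and $N\le2\lceil e^{Rn}\rceil$, with $\Lambda\le(\lambda^*(R)+\varepsilon)n$ with probability tending to one.*

*(c) For any $\lambda\in[0,\frac12]$: $A$ has one row, $\Delta\le(\lambda+\varepsilon)n$ and $N\le2+\lceil(\lambda+\frac12)^{-n/2}\rceil$, with the Tikhonov start, $V=o(1)$ and any $T\ge2$.*

Part (a) shows that half a bit per dimension is the exact threshold in (6). Part (b) shows that the whole curve $\lambda^*$ is exact. Part (c) with $\lambda=\frac12$ uses three atoms and shows that the factor $2$ in Theorem 3.5 is optimal.

## 5. Discussion

High dimension protects the descent condition as long as the prior is small on the exponential scale and the mismatch stays below the remaining initial noise. Where the condition holds, enforcing it does not change the direction of the flow. A planar mixture of five Gaussians has $N>2^{n/2}$ and has no such protection. This agrees with the contrast reported in [1]. Their tomography experiment uses a learned variance-preserving model and a different weight $\alpha_t$, so our theorems do not literally cover it.

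Sharpness is proved for the critical flow only. In the interior of the curve $\lambda^*$, the extremal mismatch is already present at initialisation. If it must instead come from the data, with $\Delta/t=\lambda n$, we locate the critical rate only between $\frac23R_0$ and $R_0=\frac12\log\frac2{1+2\lambda}$. The lower bound is Theorem 3.3 with $\theta=1/(1+2\lambda)$, and the upper bound is Theorem 4.1(c). At $\lambda=0$ and $\lambda=\frac12$ the rate is exactly $R_0$. Finally, our examples have very unequal weights, and equally weighted priors may tolerate more atoms.

## 6. Conclusion

We have shown that the descent condition of graduated optimisation holds automatically in an explicit region of prior complexity and mismatch, and that this region is exact for the critical flow. The exact exponential threshold for slower schedules remains open.

## Appendix

### Identities along the flow

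Write $\mu=\mu_{x,t}$ and $m=\mathbb E_\mu c_a$. Differentiating (3) gives
$$\nabla F=\mathbb E_\mu\nabla f_a=K(x-m),\qquad\nabla^2F=K-t^{-1}\operatorname{Cov}_\mu(\nabla f_a),$$
$$t\,\partial_tF=F-\mathbb E_\mu f_a=t\,\mathrm{KL}(\mu\|\pi)\ge0.$$
Hence $F$ is non-decreasing in $t$ and $\mathbb E_\mu f_a\le F$. For an atom $b$ of weight $w_b$ we have
$$\mathbb E_\mu f_a\le F(x,t)\le f_b(x)+t\log(1/w_b).\tag{7}$$

The vector field in (4) is smooth and globally Lipschitz in $x$, so its flow maps are diffeomorphisms. Define the non-decreasing process
$$\ell(\tau)=\int_0^\tau t^{-1}\operatorname{tr}\operatorname{Cov}_\mu(\nabla f_a)\,d\tau'.$$
By Liouville's formula, the Jacobian determinant of the flow is $e^{\ell-\tau\operatorname{tr}K}$. The density $q_\tau$ of $x(\tau)$ therefore satisfies
$$q_\tau(x(\tau))=(2\pi t)^{-n/2}(\det K)^{1/2}\,e^{\Gamma-\ell-\|Z\|^2/2}.\tag{8}$$

Let $Q(z)=\|Kz\|^2-\frac\omega2\|z\|_K^2$. This form is non-negative because $K\succeq I$ and $\omega\le2$. We compute
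$$\frac d{d\tau}\frac Ft=\frac{-\|\nabla F\|^2+\omega\,\mathbb E_\mu f_a}{t}=\dot\ell+\dot\Lambda-\frac{\mathbb E_\mu Q(x-c_a)}t.$$
Integration yields
$$\frac Ft=\frac{\|Z\|^2}2+\ell+\Lambda-\int_0^\tau\frac{\mathbb E_\mu Q(x-c_a)}t\,d\tau'\ \le\ \frac{\|Z\|^2}2+\ell+\Lambda.\tag{9}$$

### Proof of Theorem 3.3

Put $\sigma=1-\frac1{2n}$. For atoms $a,b$ define
$$g_{ab}=\frac{f_a+f_b}2+\frac\sigma{2L}\langle\nabla f_a,\nabla f_b\rangle,\qquad u_{ab}=\frac{g_{ab}}t+\log\frac1{w_b},\qquad G_\theta=\sum_{a,b}e^{-\theta u_{ab}}.$$
With $z=x-\frac12(c_a+c_b)$ and $d=\frac12(c_a-c_b)$, we have
$$f_a+f_b\ge\|z\|_K^2+\|d\|_K^2,\qquad\langle\nabla f_a,\nabla f_b\rangle=\|Kz\|^2-\|Kd\|^2.$$
Since $\|Kd\|^2\le L\|d\|_K^2$ and $\|\nabla f_a\|^2\le2Lf_a$, it follows that
$$g_{ab}\ge\tfrac12\|z\|^2_{K+\sigma K^2/L}\qquad\text{and}\qquad g_{ab}\ge\frac{f_a+f_b}{4n}.\tag{10}$$

*Step 1: failure makes $G_\theta$ large.* Suppose $\langle\nabla F(x,s),\nabla F(x,t)\rangle\le0$ for some $s\le t$. Let $\nu=\mu_{x,s}$ and
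$$k_{ab}=\exp\Big(-\frac{\theta\sigma}{2Lt}\langle\nabla f_a,\nabla f_b\rangle\Big)=k_{ba}.$$
Jensen's inequality gives $1\le\sum_{a,b}\nu_a\mu_bk_{ab}$. If $f_a>f_b$, then $\nu_a\mu_b\le\nu_b\mu_a$ because $s\le t$. This remains true when $\nu$ is a point mass at a minimiser of $f_a$, which covers Remark 1. Hence
$$1\le2\sum_{f_a\le f_b}\nu_a\mu_bk_{ab}.$$
In this sum $\nu_a\le1$ and $\mu_b\le\mu_b^\theta\le w_b^\theta\,e^{\theta F/t}e^{-\theta(f_a+f_b)/(2t)}$. We obtain $e^{-\theta F/t}\le2G_\theta$.

Set $Y_\theta(\tau)=e^{\ell+\|Z\|^2/2-\Gamma}\,G_\theta(x(\tau),t(\tau))$. By (9) and $\ell\ge0$, every time at which descent fails satisfies
$$2Y_\theta(\tau)\ge\exp\Big(\frac{1-\theta}2\|Z\|^2-\theta\Lambda-\Gamma\Big).\tag{11}$$

*Step 2: a fixed time.* By (8), the first bound in (10) and $\sum_bw_b^\theta\le N^{1-\theta}$,
$$\mathbb E\,Y_\theta(\tau)=\frac{(\det K)^{1/2}}{(2\pi t)^{n/2}}\int G_\theta\,dx\le N^{2-\theta}\det\big(\theta(I+\sigma K/L)\big)^{-1/2}.$$
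Let $M=N^{2-\theta}\det(\theta(I+K/L))^{-1/2}$. Since $u_{ab}\ge0$, we have $Y_\theta\le Y_{\sigma\theta}$. Using the last display with $\sigma\theta$ in place of $\theta$, together with $\sigma^n\ge\frac12$ and $N\le2^n$, gives
$$\mathbb E\,Y_\theta\le\mathbb E\,Y_{\sigma\theta}\le N^{1/(2n)}\sigma^{-n}M\le3M.$$

*Step 3: all times.* The quadratic $g_{ab}$ is non-negative with Hessian at most $2LI$, so $\|\nabla g_{ab}\|^2\le4Ltu_{ab}$. By (7) and the second bound in (10), $\|\nabla F\|^2\le2LF\le8Lnt\,u_{ab}$. Along the flow, therefore,
$$|\dot u_{ab}|\le\frac{\omega g_{ab}+\|\nabla g_{ab}\|\,\|\nabla F\|}t\le8L\sqrt n\,u_{ab}.$$
We also have $ue^{-u}\le ne^{-\sigma u}$ for $u\ge0$, as well as $\dot\ell\ge0$ and $\dot\Gamma\le nL$. Together these give $-\dot Y_\theta\le9Ln^{3/2}Y_{\sigma\theta}$. Integrating backwards from $\bar\tau$, we find
$$\mathbb E\sup_\tau Y_\theta\le3M(1+9Ln^{3/2}\bar\tau)\le27Ln^{3/2}(1+\bar\tau)M.$$
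Markov's inequality and (11) prove the theorem. ∎

### Proof of Corollary 3.4 and Remark 2

Take $\theta=\min\{1,e^{4R}/2\}\in[\frac12,1]$. Substitution shows that
$$(2-\theta)R+\theta\lambda^*(R)=\tfrac12\log(2\theta)+\tfrac{1-\theta}2.$$
Choose $\delta=54n^{3/2}(1+\bar\tau)e^{-\varepsilon n/4}$. The inequality of Theorem 3.3 then holds at all the stated times, provided $\|Z\|^2>(1-\varepsilon)n$. The latter fails with probability at most $e^{-\varepsilon^2n/4}$. This proves the corollary.

For the iteration, put $\vartheta=h/(1-h)$ and $S=\operatorname{Cov}_\mu(c_a)/t$. A step $(x,t)\mapsto(x',t')$ has Jacobian matrix $(1-h)(I+\vartheta S)$. It is the gradient of a strongly convex function and hence a diffeomorphism. Thus (8) holds with $\Gamma=0$ if $\ell$ increases at each step by
$$\log\det(I+\vartheta S)\ge\vartheta\operatorname{tr}S-\tfrac{\vartheta^2}2(\operatorname{tr}S)^2.$$
Moreover, $(x'-c_a)/\sqrt{t'}=(x-c_a+\vartheta(m-c_a))/\sqrt t$. By Jensen's inequality,
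$$\frac{F(x',t')}{t'}-\frac{F(x,t)}t\le\mathbb E_\mu\Big[\frac{f_a(x')}{t'}-\frac{f_a(x)}t\Big]=\Big(\vartheta+\frac{\vartheta^2}2\Big)\operatorname{tr}S+\Big(\frac1{t'}-\frac1t\Big)\mathbb E_\mu r_a.$$
As $\operatorname{tr}S\le\operatorname{diam}(\Sigma)^2/t_{\min}$, the inequality in (9) holds with the modified $\Lambda$. Steps 1 and 2 are unchanged, and a union bound over the iterates replaces Step 3. ∎

### Proof of Theorem 3.5

Define the seminorm $\|z\|_*=\sup_{c,c'\in\Omega}\langle z,c-c'\rangle$. For any matrix $B$ we have $\mathbb E\|BZ\|_*\le\|B\|W$. Indeed, $\|B\|Z$ is distributed as $BZ$ plus an independent centred Gaussian vector, so Jensen's inequality applies.

*Step 1: cross terms.* The difference $v=x-\xi$ solves $\dot v=K(m-v)$. For $c\in\Omega$,
$$v-c=e^{-\tau K}(\bar x-c)+\int_0^\tau Ke^{-(\tau-u)K}(m(u)-c)\,du.$$
Using $e^{-2\tau K}=\int_{2\tau}^\infty Ke^{-uK}du$, we obtain for $j=1,2$ and all $\tau$
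$$|\langle K^j\xi,v-c\rangle|\le X:=\sum_{i=1}^2\int_0^\infty\|K^{i+1}e^{-uK}\xi(0)\|_*\,du,\qquad\mathbb EX\le2L^{5/2}\sqrt T\,W.$$

*Step 2: energy.* Step 1 gives $Q(x-c_a)\ge Q(\xi)-4X$. Also, $\|\xi\|_K^2/(2t)$ starts at $\|Z\|^2/2$ and has derivative $-Q(\xi)/t$. The identity in (9) therefore yields
$$F(x,t)\le\tfrac12\|\xi\|_K^2+t(\ell+\Lambda)+4\bar\tau X.$$
For $s\le t$ let $m_s=\mathbb E_{\mu_{x,s}}c_a$. Then $\frac12\|x-m_s\|_K^2\le F(x,s)\le F(x,t)$, and so
$$\|K(v-m_s)\|^2\le2L\big(t(\ell+\Lambda)+(4\bar\tau+1)X\big).$$
Now expand $\langle K(\xi+v-m_s),K(\xi+v-m_t)\rangle$ and apply the Cauchy–Schwarz inequality. This gives the claimed bound with
$$\mathcal E=2LT\,\ell(\bar\tau)+\big(2+2L(4\bar\tau+1)\big)X.$$

*Step 3: volume.* The map $\Phi(Z)=T^{-1/2}K^{1/2}e^{\bar\tau K}x(\bar\tau)$ is a diffeomorphism with Jacobian determinant $e^{\ell(\bar\tau)}$. The displacement $\Phi(Z)-Z$ lies in the deterministic compact convex set
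$$\Omega'=T^{-1/2}K^{1/2}\Big(\bar x+\int_0^{\bar\tau}Ke^{uK}\,\Omega\,du\Big).$$
Its width satisfies $w':=\mathbb E\sup_{c\in\Omega'}\langle Z,c\rangle\le\sqrt{L/T}\,e^{L\bar\tau}W$.

McMullen's bound on the Wills functional [14, 15] states that every compact convex set $\Omega'$ satisfies
$$(2\pi)^{-n/2}\int e^{-\operatorname{dist}(x,\Omega')^2/2}\,dx\le e^{w'}.$$
Since $\operatorname{dist}(\Phi(z),\Omega')\le\|z\|$, the substitution $x=\Phi(z)$ gives $\mathbb Ee^{\ell(\bar\tau)}\le e^{w'}$. Hence $\mathbb E\,\ell(\bar\tau)\le w'$. ∎

### Proof of Theorem 4.1

All asymptotics are in probability. We use random atoms, and Fubini's theorem then provides deterministic ones.

*Codes.* For $D\in(0,1]$, let $\mathcal C(k,D)$ consist of $\lceil D^{-k/2}\rceil$ independent uniform points on the sphere of radius $\sqrt{k(1-D)}$ in $\mathbb R^k$. It equals $\{0\}$ if $D=1$ or $k=0$. We claim that
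$$\max_{u\in\mathcal C(k,D)}\langle Z,u\rangle=k(1-D)+o(k).\tag{12}$$
We also claim that, for $D\ge\frac12$, the mean of $\langle Z,u\rangle$ under weights proportional to $e^{2\langle Z,u\rangle}$ has the same value up to $o(k)$.

We may assume $D<1$. A cap of cosine at least $c\in[0,1)$ has measure $(1-c^2)^{k/2}e^{o(k)}$ [11]. The number of code points in such a cap around $Z$ is thus binomial with mean $((1-c^2)/D)^{k/2}e^{o(k)}$. The largest cosine therefore tends to $c_0=\sqrt{1-D}$, which proves (12).

Put $\psi(c)=2c_0c+\frac12\log(1-c^2)$. For $D\ge\frac12$ this function is strictly increasing on $[0,c_0]$. By Markov's inequality on a fine grid, the points of cosine at most $c\in(0,c_0)$ have total weight at most $D^{-k/2}e^{k\psi(c)+o(k)}$. The best point alone has weight $D^{-k/2}e^{k\psi(c_0)+o(k)}$. This proves the second claim.

*Light atoms.* In each example all centres have norm at most $2\sqrt n$. There are at most $e^n$ *light* atoms, which form a scaled and shifted code and share the weight $e^{-10n}$ equally.

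Suppose that at a point $x$ the best light value of $f_a$ lies below all non-light values by a fixed multiple of $n$. For small fixed $s$, the measure $\mu_{x,s}$ then gives the light atoms mass $1-o(1)$. By (7), its mean of $f_a$ is within $11sn$ of the minimum. On the light atoms $f_a$ is an affine function of $\langle x,u\rangle$. Hence the $\mu_{x,s}$-mean of $\langle x,u\rangle$ is within $O(sn)$ of the maximum. We always choose $s=t_{\min}$ last.

For the critical flow, $x=\sqrt t\,Z+v$ with $\dot v=m-v$ and $v(0)=\bar x$. We may assume $\|Z\|\le2\sqrt n$, so that $\|x\|\le4\sqrt{tn}$ for $t\ge1$.

*(a)* Choose $D\in(\frac13,\frac12)$ with $D^{-1/2}<2^{1/2+\varepsilon}$, and $\beta\in(\frac1{1-D},2)$. The light atoms are $\beta u$ for $u\in\mathcal C(n,D)$, and the remaining weight sits at $0$.

For $t\ge1$ we have $f_0(x)/t\le8n$, so the light atoms have $\mu_{x,t}$-mass $O(e^{-2n})$. Thus $m$ and $v$ are $o(1)$, and $x=Z+o(1)$ at $t=1$. By (12), the best light atom has
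$$f_a/n=\tfrac12-\beta(1-\tfrac\beta2)(1-D)+o(1),$$
whereas $f_0/n=\frac12+o(1)$. Consequently
$$\tfrac1n\langle\nabla F(x,s),\nabla F(x,1)\rangle=1-\beta(1-D)+O(s)+o(1)<0.$$

*(b)* Let $D\in[\frac12,1]$ and $\phi\in[0,\frac12]$. Split $\mathbb R^n=\mathbb R^{k_1}\times\mathbb R^{k_2}\times\mathbb R$ with $k_1=\lfloor\phi n\rfloor$. Choose $\rho_+>\rho_->\sqrt{2D-1}$, both close to $\sqrt{2D-1}$. The light atoms are
$$(0,\ 2u',\ -\rho_-\sqrt n),\qquad u'\in\mathcal C(k_2,D).$$
The remaining weight is shared equally by the *heavy* atoms
$$(2u,\ 0,\ \rho_+\sqrt n),\qquad u\in\mathcal C(k_1,D).$$

At $x=Z$, (12) shows that the smallest heavy and light values of $f_a/n$ tend to $\frac12(1+\rho_+^2)$ and $\frac12(1+\rho_-^2)$, respectively. So the heavy atoms dominate at level $1$, with weights proportional to $e^{2\langle Z,u\rangle}$, and the light atoms dominate at level $s$. The two claims about codes give
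$$\tfrac1n\langle\nabla F(Z,s),\nabla F(Z,1)\rangle=1-2(1-D)-\rho_+\rho_-+O(s)+o(1)<0.\tag{13}$$
Applying (7) to the best heavy atom yields
$$\Lambda(0)/n\le\tfrac12\rho_+^2+\tfrac\phi2\log(1/D)+o(1).$$

For $R\le\frac14\log2$ take $\phi=\frac12$ and $D=e^{-4R}$. Otherwise take $D=\frac12$ and $\phi=1-2R/\log2$. In both cases each code has at most $\lceil e^{Rn}\rceil$ points, and $D-\frac12+\frac\phi2\log(1/D)=\lambda^*(R)$. Taking $\rho_+^2$ close to $2D-1$ proves (b).

*(c)* Let $A=n\,e_n^\top$ and $y=0$. In $\ker A$, place the atoms of (b) with $\phi=0$ and $D=\lambda+\frac12$. They satisfy $c_a=a$ and $r_a=0$. There is a single heavy atom $b$, with $\|b\|^2=\rho_+^2n$. For a small $\eta>0$, reduce its weight to $e^{-\eta n}$. Give the remaining weight to a new atom $a_0$ on the $e_n$-axis, placed so that
$$r_{a_0}=\Delta=n\big(\tfrac12\rho_+^2+\eta(1+\eta)\big)\le(\lambda+\varepsilon)n.$$
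Its centre has norm $\sqrt{2\Delta}/n=o(1)$.

For $t\ge1$ we have $f_{a_0}/t\le9n+o(n)$, so the light atoms are again exponentially negligible. Uniformly in $t\ge1$,
$$\log\frac{\mu_b}{\mu_{a_0}}=\eta n\Big(\frac{1+\eta}t-1\Big)+\frac{\langle v,b\rangle}t+o(n).\tag{14}$$
While $t\ge1+2\eta$ and $\|v\|\le1$, the right side is at most a negative multiple of $n$, so $m=o(1)$. Since $v(0)=o(1)$, it follows that $v=o(1)$ until $t=1+2\eta$.

The flow reaches $t=1$ after a further time of at most $\eta$. At that moment $v=\zeta b+o(1)$ with $0\le\zeta\le\eta$, and (14) is at least $\eta^2n-o(n)$. Hence $\mu_{x,1}$ concentrates on $b$, and $f_{a_0}(x)>f_b(x)$. Since $\|x-Z\|=O(\eta\sqrt n)$, the normalised values of $f_a$ and the inner product in (13) change by $O(\eta)$. The strict inequalities used in (b) persist for small $\eta$, which proves (c). ∎
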